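# When Is a Linear Model of Risk Enough? A Classification of Risk-Aware Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who routes orders under many market conditions would like to fit one linear model to the risk of her actions and pool her data across conditions. We determine for which risk criteria this works. We study contextual bandits with $N$ states, $d$ features and $T$ rounds, in which the risk of each action is linear in its features and the loss distribution is otherwise unrestricted. To every continuous criterion we attach an *order* $k$, the number of repeated observations needed to tell its level sets apart. For finite $k$ and fixed $d$, sublinear regret is possible if and only if $T/N^{1-1/k}\to\infty$. In particular, a guarantee free of $N$ exists exactly when the criterion has convex level sets. For moment criteria and polynomial spectral risk measures of degree $k$, the minimax regret is $\tilde\Theta(\min\{T,\ d\sqrt T+d^{2/k}N^{1-1/k}\})$. Mean-variance is the case $k=2$. Every other continuous spectral risk measure has infinite order. For conditional value-at-risk (CVaR), the minimax regret is $\tilde\Theta(\min\{T,\sqrt{NT}\})$ already when $d=2$, so pooling across states gains at most logarithmic factors.

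## 1. Introduction

Learning algorithms for financial decisions must control risk and cope with large decision spaces. Ji, Xu and Zhu (2022) address both needs in smart order routing. They consider Gaussian rewards whose mean and variance are linear in the features of an action, and they prove mean-variance regret bounds in which the dimension $d$ replaces the number of actions. Their action set is fixed. They note that contexts are not a routine addition, and they leave other risk measures for future work.

Both extensions matter. The best route depends on the asset and on the state of its order books, and many desks measure risk by CVaR. A natural model, studied by Saux and Maillard (2023), assumes that the *risk* of an action is linear in its features. When the risk is the mean, this is the usual contextual linear bandit, and the regret is $\tilde O(d\sqrt T)$ however many states there are. Other criteria raise two challenges.

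- **Challenge 1. Pooling Changes Risk:** Suppose one action's loss is a fair coin flip. Another action always loses 0 in half of the states and always loses 1 in the rest. Their variances are $1/4$ and $0$ in every state, yet their data look alike until some state recurs.
- **Challenge 2. States Cannot Be Replayed:** With a fixed action set, the learner can repeat an action until its risk is known. With contexts, she must wait for the market to supply the repetitions.

We quantify the cost of these challenges for every continuous criterion. Our contributions are as follows.

- **Classification:** Each criterion has an order $k\in\{1,2,\dots,\infty\}$. With $N$ states, learning becomes possible at time $N^{1-1/k}$ when $k$ is finite. When $k=\infty$, it is impossible at time $N^{1-\gamma}$ for every $\gamma>0$ (Theorem 1).
- **Minimax Rates:** An elimination algorithm attains regret $\tilde O(d\sqrt T+d^{2/k}N^{1-1/k})$ under a testability condition, without knowing the state distribution. A geometric condition yields a matching lower bound in all three parameters (Theorems 2 and 3).
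- **Common Criteria:** We compute the order of all central-moment criteria and all continuous spectral risk measures (Theorem 4). For CVaR, treating the states as unrelated problems is optimal up to logarithmic factors (Theorem 5).

| Criterion | Order | Minimax regret (up to logarithms, capped at $T$) |
|---|---|---|
| Mean, expectiles, entropic risk | 1 | $d\sqrt T$ |
| Mean-variance, mean-Gini | 2 | $d\sqrt T+d\sqrt N$ |
| Mean-variance-skewness | 3 | $d\sqrt T+(dN)^{2/3}$ |
| Expected worst of $k$ losses | $k$ | $d\sqrt T+d^{2/k}N^{1-1/k}$ |
| CVaR (fixed $d$) | $\infty$ | $\sqrt{NT}$ |

### 1.1 Related Literature

The closest work is Saux and Maillard (2023). They obtain $\sqrt T$ regret for risk measures elicited by suitably convex losses, and leave measures such as CVaR for further work. Farsang, Mineiro and Zhang (2022) treat expectiles, and the preprint GRAB (2026) treats sparse quantile models. All of these criteria have convex level sets. To our knowledge, neither the necessity of this property for contextual bandits nor the rates without it were known.

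Like Saux and Maillard, we add up risk gaps round by round. Sani, Lazaric and Munos (2012), Vakili and Zhao (2016), Cassel, Mannor and Zeevi (2018), and Ji, Xu and Zhu instead evaluate the whole reward sequence. Our regret corresponds to the first term in the temporal decomposition of Ji, Xu and Zhu. We do not study their second term, which charges for switching between actions with different means.

Convex level sets are the classical necessary condition for elicitability (Osband 1985, Gneiting 2011). Noarov and Roth (2023) show that elicitability also governs multicalibration. Our notion of order is a variant of the multi-observation elicitation of Casalaina-Martin et al. (2017), who relate the number of observations to the algebraic degree of level sets. Frongillo et al. (2019) apply that idea to regression. Estimating a common parameter with one nuisance per stratum goes back to Neyman and Scott (1948).

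Several tools come from elsewhere. Estimation by pairwise tests is due to Le Cam and Birgé (see Birgé 2006). Planning a design on an earlier sample of contexts follows Zanette et al. (2021). Lower bounds from collisions and matched moments appear in Raskhodnikova et al. (2009), Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011).

### 1.2 Organization

Section 2 defines the model. Section 3 proves the classification, and Section 4 gives the minimax rates. Section 5 applies them to specific criteria. The Online Companion contains all omitted proofs.

## 2. Problem Formulation: Contextual Linear Bandit

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$, and $\mathrm{TV}$ for total variation distance. Let $\mathcal P$ be the set of probability laws on $[0,1]$, which is compact in the weak topology. For $\psi:[0,1]^k\to\mathbb R$, we write $\mathbb E_P\psi=\int\psi\,dP^{\otimes k}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms and constants that depend on the criterion. Throughout, $d,T\ge2$.

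**Setup:** A *criterion* is a nonconstant, weakly continuous map $F:\mathcal P\to[-1,1]$. Outcomes are losses, and smaller values of $F$ are better. An instance consists of:

- a distribution $D$ on the states $[N]$;
- for each state $s$, a finite nonempty action set $\mathcal A_s$ in the unit ball of $\mathbb R^d$;
- a vector $\theta_*$ with $\|\theta_*\|_2\le2$, and laws $\nu_{s,a}\in\mathcal P$ such that

$$F(\nu_{s,a})=\langle a,\theta_*\rangle\qquad\text{for all }s\in[N],\ a\in\mathcal A_s .$$

In round $t$, the learner sees an independent state $S_t\sim D$, selects $A_t\in\mathcal A_{S_t}$, and observes a fresh loss from $\nu_{S_t,A_t}$. She knows $F$, $T$ and the action sets. She does not know $D$, $\theta_*$ or the laws.

**Regret:** The regret of a policy $\pi$ is

$$\mathcal R_\pi(T)=\sum_{t=1}^T\Big(\langle A_t,\theta_*\rangle-\min_{a\in\mathcal A_{S_t}}\langle a,\theta_*\rangle\Big).$$

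Each summand, called a *gap*, lies in $[0,2]$. The minimax regret is

$$\mathcal R^*(d,N,T)=\sup_{(\mathcal A_s)}\ \inf_\pi\ \sup_{D,\theta_*,\nu}\ \mathbb E[\mathcal R_\pi(T)].$$

It is nondecreasing in each argument.

**The Order of a Criterion:** For a prior $\Pi$ on $\mathcal P$, let $\Pi^{(k)}=\int P^{\otimes k}\,\Pi(dP)$. This is the law of $k$ losses drawn from one random distribution. Put

$$\mathcal C^k_r=\{\Pi^{(k)}:\ \Pi\text{ is supported on }\{F=r\}\}.$$

This set is convex and compact, being a continuous affine image of a compact convex set of priors.

**Definition 1.** The *order* $k(F)$ is the least $k\ge1$ such that $\mathcal C^k_r\cap\mathcal C^k_{r'}=\emptyset$ for all $r\ne r'$. It is $\infty$ if there is no such $k$.

By taking marginals, disjointness at $k$ implies disjointness at $k+1$. Also, $k(F)=1$ if and only if all level sets of $F$ are convex. Indeed, a compact convex level set equals its own $\mathcal C^1_r$. Conversely, if a mixture of laws of risk $r$ has risk $r'\ne r$, it lies in $\mathcal C^1_r\cap\mathcal C^1_{r'}$.

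## 3. Repeat-then-Commit (RTC) Algorithm for Continuous Criteria

This section proves the classification. The algorithm learns only from *groups*, by which we mean $k$ losses of the same action in the same state.

### 3.1 The Algorithm

**Additional Notations:** A *test family with tolerance $\delta$* consists of measurable functions $\psi_{r,r'}=-\psi_{r',r}:[0,1]^k\to[-1,1]$ and margins $\kappa(r,r')=\kappa(r',r)\ge0$, for $r,r'\in[-2,2]$, such that

$$\mathbb E_P\psi_{r,r'}\le-\kappa(r,r')\quad\text{whenever }|F(P)-r|\le\delta. \tag{1}$$

Let $\mathcal H$ be a $\delta$-net inside the ball of radius 2, with $|\mathcal H|\le(1+4/\delta)^d$. Let $\theta_\circ\in\mathcal H$ be within $\delta$ of $\theta_*$.

Suppose we have groups $Y_j$ from actions $a_j$. For $\theta,\theta'\in\mathcal H$, put $r_j=\langle a_j,\theta\rangle$, $r_j'=\langle a_j,\theta'\rangle$, and

$$W(\theta,\theta')=\sum_j\kappa(r_j,r_j')\,\psi_{r_j,r'_j}(Y_j),\qquad \Delta(\theta,\theta')=\sum_j\kappa(r_j,r_j')^2 .$$

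The *test estimator at level $\Lambda$* is any $\hat\theta\in\mathcal H$ such that $W(\hat\theta,\theta')<0$ for all $\theta'$ with $\Delta(\hat\theta,\theta')>2\Lambda$. If no point qualifies, $\hat\theta\in\mathcal H$ is arbitrary.

**Proposition 1.** *If the $a_j$ are fixed and the groups are independent, then $\Delta(\theta_\circ,\hat\theta)\le2\Lambda$ with probability at least $1-|\mathcal H|e^{-\Lambda}$.*

**Proposition 2.** *If $k(F)\le k$ and $\varepsilon>0$, there are $\delta\in(0,\varepsilon]$, $\kappa_0>0$, and a test family with tolerance $\delta$ and margins $\kappa(r,r')=\kappa_0\mathbf 1\{|r-r'|\ge\varepsilon\}$.*

The proofs are in Online Companions A.1 and A.2.

Every finite nonempty $\mathcal A\subset\mathbb R^d$ has a *spanner*: vectors $b_1,\dots,b_d\in\mathcal A$ such that each $a\in\mathcal A$ is a combination of them with coefficients in $[-1,1]$. A basis of maximal volume for the span of $\mathcal A$, padded with repetitions, has this property by Cramer's rule (Awerbuch and Kleinberg 2008).

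**Algorithm 1 (RTC).** The input is $\varepsilon\in(0,1)$ and an integer $J$.

1. Choose a spanner $b_{s,1},\dots,b_{s,d}$ of each $\mathcal A_s$.
2. For each $i\in[d]$, run $J$ blocks with independent Poisson lengths of mean $n_0=N^{1-1/k}/\varepsilon$. In these blocks, play $b_{s,i}$ in state $s$.
3. From each block, take the first $k$ losses of every state visited at least $k$ times as a group.
4. Compute the test estimator with the family of Proposition 2 and $\Lambda=\log(|\mathcal H|/\varepsilon)$. Afterwards, play an action that minimizes $\langle a,\hat\theta\rangle$.

### 3.2 Regret Analysis

Suppose $k(F)\le k$. Within a block, the visit counts are independent Poisson variables with means $\lambda_s=n_0D(s)$. We use the elementary bound

$$\Pr[\mathrm{Poisson}(\lambda)\ge k]\ge\frac{\min\{1,\lambda\}^k}{e\,k!}. \tag{2}$$

For $\theta\in\mathcal H$ and $i\in[d]$, let $U_{\theta,i}=\{s:|\langle b_{s,i},\theta-\theta_\circ\rangle|\ge\varepsilon\}$. Suppose $D(U_{\theta,i})\ge\varepsilon$. Then

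$$\sum_{s\in U_{\theta,i}}\min\{1,\lambda_s\}^k\ge1 .$$

This is clear if some $\lambda_s\ge1$. Otherwise Hölder's inequality bounds the sum below by $(\varepsilon n_0)^k/N^{k-1}=1$. By (2), each block of index $i$ therefore yields a group in $U_{\theta,i}$ with probability at least $q_0=1-\exp(-1/(e\,k!))$.

Choose $J$ so that

$$\Pr[\mathrm{Binomial}(J,q_0)\le2\Lambda/\kappa_0^2]\le\frac{\varepsilon}{d|\mathcal H|}.$$

This $J$ depends on neither $N$ nor $T$. With probability at least $1-\varepsilon$, every $\theta$ with $D(U_{\theta,i})\ge\varepsilon$ for some $i$ has $\Delta(\theta_\circ,\theta)>2\Lambda$. Applying Proposition 1 conditionally on the states, we get $D(U_{\hat\theta,i})<\varepsilon$ for all $i$ with probability at least $1-2\varepsilon$.

On this event, outside a set of states of probability $d\varepsilon$, every spanner action is estimated within $2\varepsilon$. In those states every action is estimated within $2d\varepsilon$, so the chosen action has gap at most $4d\varepsilon$. Hence

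$$\mathbb E[\mathcal R_{\rm RTC}(T)]\le\frac{2dJ}{\varepsilon}N^{1-1/k}+(6d+4)\varepsilon T. \tag{3}$$

The converse uses the following reduction, proved in Online Companion A.3.

**Proposition 3.** *Let $\Pi_\pm$ be priors supported on $\{F=r_\pm\}$. Let $1\le n\le T$ and $Z\sim\mathrm{Binomial}(n-1,1/N)$. If $N\,\mathbb E\,\mathrm{TV}(\Pi_+^{(Z)},\Pi_-^{(Z)})\le1/2$, then $\mathcal R^*(2,N,T)\ge|r_+-r_-|\,n/8$.*

If $k(F)\ge k$, there are such priors with $r_+\ne r_-$ and $\Pi_+^{(k-1)}=\Pi_-^{(k-1)}$. For $k=1$, any two values of $F$ will do. Take $n=\min\{T,\lceil N^{1-1/k}/2\rceil\}$. Then

$$N\,\mathbb E\,\mathrm{TV}(\Pi_+^{(Z)},\Pi_-^{(Z)})\le N\Pr[Z\ge k]\le\frac{(n-1)^k}{N^{k-1}}\le\frac12 .$$

Together with (3), after rescaling $\varepsilon$, this proves the classification.

**Theorem 1.** *Let $F$ be any criterion and $k\ge1$ an integer.*

1. *If $k(F)\ge k$, there is $c=c(F,k)>0$ such that $\mathcal R^*(d,N,T)\ge c\min\{T,N^{1-1/k}\}$ for all $d,N,T$.*
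2. *If $k(F)\le k$, then for each $\varepsilon>0$ there is $C=C(F,k,d,\varepsilon)$ such that $\mathcal R^*(d,N,T)\le\varepsilon T+CN^{1-1/k}$ for all $N,T$.*

*Consequently, fix $d$. If $k(F)=k<\infty$, then along any sequence of pairs $(N,T)$,*

$$\mathcal R^*(d,N,T)/T\to0\quad\Longleftrightarrow\quad T/N^{1-1/k}\to\infty .$$

*Moreover, $\sup_N\mathcal R^*(d,N,T)=o(T)$ if and only if $F$ has convex level sets.*

**Remark 1 (Lipschitz Dependence on the Features Does Not Suffice).** The instances behind Proposition 3 use the two actions $e_1,e_2$ in every state. Scale them by $1/\sqrt2$, and scale $\theta_*$ by $\sqrt2$. Then append a state-specific tag in $\mathbb R^{d-2}$, of norm at most $1/\sqrt2$, on which $\theta_*$ vanishes. By volume comparison, there are $2^{d-2}$ tags at mutual distance at least $1/4$. The loss law is now a 4-Lipschitz function of the feature vector in total variation. Yet every criterion without convex level sets forces regret $c\min\{T,2^{d/2}\}$ on these instances.

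**Remark 2 (Comparison with Ji, Xu and Zhu).** Their model makes both the mean and the variance linear, although only one combination of the two ranks the actions. Theorem 1 shows that, with contexts, linearity of that combination alone cannot remove the dependence on $N$.

## 4. Repeat-and-Eliminate (RAE) Algorithm

Sharp rates require a quantitative version of finite order.

**Definition 2.** $F$ is *$k$-testable* with constant $L\ge4$ if, for all $-2\le r<r'\le2$, there is a measurable $\psi:[0,1]^k\to[-1,1]$ such that

$$\mathbb E_P\psi\le-\frac{r'-r}L\ \text{ when }F(P)\le r,\qquad \mathbb E_P\psi\ge\frac{r'-r}L\ \text{ when }F(P)\ge r' .$$

A $k$-testable criterion has order at most $k$.

### 4.1 The Algorithm

On a first visit to a state, the learner does not know whether the group she starts will be completed. We therefore use one block of rounds to see which states recur, and plan a design as if the next block would repeat that pattern. The plan scans the states in a fixed order. It thus prescribes actions even for unseen states, and its prescription for a state does not depend on that state's own count.

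**Additional Notations:** Set $\delta=1/T$. For $r'-r\ge4\delta$, let $\psi_{r,r'}$ be the test of Definition 2 for the pair $(r+\delta,r'-\delta)$, with margin $\kappa(r,r')=(r'-r)/(2L)$. For closer pairs, set the test and the margin to zero. Extended antisymmetrically, these tests form a test family with

$$(r-r')^2\le4L^2\kappa(r,r')^2+16\delta^2. \tag{4}$$

Put

$$\Lambda=\log(T|\mathcal H|),\quad \tau=\lceil36\log T\rceil,\quad \beta=100(L^2+\tau)\Lambda,\quad \Gamma=2\beta d\log(1+2T).$$

Thus $\Gamma=O(L^2d^2\log^3T)$. Ties are broken by a fixed rule.

**Algorithm 2 (RAE).** Start with active sets $\mathcal B_s=\mathcal A_s$. In phase $\ell=1,2,\dots$, let $n=2^\ell$ and proceed as follows.

1. *Survey.* For a Poisson$(n)$ number of rounds, play any active action. Let $Z_s$ count the visits to $s$, and let $G_s=\lfloor Z_s/k\rfloor$.
2. *Plan.* Set $M_{1,1}=I$. For $s=1,\dots,N$ and all $j\ge1$, define
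$$a_{s,j}=\arg\max_{a\in\mathcal B_s}\|a\|_{M_{s,j}^{-1}},\qquad M_{s,j+1}=M_{s,j}+a_{s,j}a_{s,j}^\top,\qquad M_{s+1,1}=M_{s,G_s+1}.$$
Let $M=M_{N+1,1}$ and $w_s=\max_{a\in\mathcal B_s}\|a\|_{M^{-1}}$.
3. *Sample.* For a Poisson$(2n)$ number of rounds, play $a_{s,\lceil i/k\rceil}$ on the $i$th visit to $s$. If $s$ is visited $Z'_s$ times, it yields $G'_s=\lfloor Z'_s/k\rfloor$ groups. Compute the test estimator $\hat\theta$ at level $\Lambda$ from these groups.
4. *Eliminate.* Keep $a\in\mathcal B_s$ if and only if $\langle a,\hat\theta\rangle\le\min_{b\in\mathcal B_s}\langle b,\hat\theta\rangle+2\sqrt\beta\,w_s$.

### 4.2 Regret Analysis

For the analysis, let the algorithm continue past round $T$, and put $\bar\ell=\lceil\log_2T\rceil$. The first proposition shows that the planned matrix $M$ gives valid confidence bounds, although the data may come from entirely different states. The second bounds the resulting widths. They are proved in Online Companions A.4 and A.5.

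**Proposition 4.** *In each phase $\ell\le\bar\ell$, conditionally on the earlier phases, $\|\hat\theta-\theta_*\|_M^2\le\beta$ with probability at least $1-14/T$.*

**Proposition 5.** *In each phase $\ell\le\bar\ell$, conditionally on the earlier phases,*

$$n\sum_sD(s)\,\mathbb E\min\{1,\sqrt\beta\,w_s\}\le C_k\big(\sqrt{n\Gamma}+\Gamma^{1/k}N^{1-1/k}\big),$$

*where $C_k$ depends only on $k$. For $k=1$, the second term can be dropped.*

Suppose the confidence bound holds in phases $1,\dots,\ell$. Then every active action in state $s$ is estimated within $\sqrt\beta\,w_s$. The optimal actions survive, and every survivor has gap at most $4\min\{1,\sqrt\beta\,w_s\}$. Phase $\ell+1$ has expected length $6n$ and uses fresh states. Its expected regret on this event is therefore at most 24 times the bound in Proposition 5.

The first phase costs at most 12 in expectation. Failures of the confidence bound cost at most $28\bar\ell$. Phase $\bar\ell$ has Poisson length with mean at least $3T$, so by Chebyshev's inequality it ends before round $T$ with probability at most $1/T$. Summing over the phases gives the following bound.

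**Theorem 2.** *If $F$ is $k$-testable with constant $L$, then*

$$\mathbb E[\mathcal R_{\rm RAE}(T)]\le C_k'\,L\big(d\sqrt T+d^{2/k}N^{1-1/k}\big)\log^{5/2}T ,$$

*where $C_k'$ depends only on $k$.*

The matching lower bound holds when some level curve of $F$ satisfies no polynomial equation of degree below $k$. The bivariate polynomials of degree below $k$ form a space of dimension $q=k(k+1)/2$. We call $q$ points of $\mathbb R^2$ *generic* if no nonzero polynomial in this space vanishes at all of them.

**Definition 3.** $F$ is *$k$-curved* if there exist:

- an affine family of laws $P_z$ with a common finite support, indexed by an open set $O\subset\mathbb R^2$;
- Lipschitz maps $z_1,\dots,z_q$ from a neighborhood of some $r_0$ into $O$, such that $F(P_{z_i(r)})=r$ and the points $z_1(r_0),\dots,z_q(r_0)$ are generic.

**Theorem 3.** *If $F$ is $k$-curved, then $k(F)\ge k$, and there is $c=c(F,k)>0$ such that*

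$$\mathcal R^*(d,N,T)\ge c\min\big\{T,\ d\sqrt T+d^{2/k}N^{1-1/k}\big\}.$$

The proof is in Online Companion A.6.

**Remark 3 (Knowledge of the State Distribution).** All our lower bounds use uniform states and remain valid when $D$ is known. For criteria that are both $k$-testable and $k$-curved, not knowing $D$ therefore costs at most logarithmic factors.

## 5. Application: Common Risk Criteria

### 5.1 Elicitable, Moment and Spectral Criteria

A *moment criterion of degree $k$* has the form $\sum_{j=1}^kc_j\mu_j$ with $c_k\ne0$, scaled to take values in $[-1,1]$. Here $\mu_1$ is the mean, and $\mu_j$ is the $j$th central moment for $j\ge2$.

A continuous *spectral risk measure* has the form

$$F_g(P)=\int_0^1g\big(P(X>y)\big)\,dy,$$

where $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. The expected worst of $k$ losses has $g(u)=1-(1-u)^k$. Mean-Gini criteria have quadratic $g$. CVaR at tail level $\alpha\in(0,1)$ has $g(u)=\min\{1,u/\alpha\}$.

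**Theorem 4.**

1. *A criterion that has convex level sets and is Lipschitz in total variation is 1-testable. The mean, expectiles and entropic risk are of this kind, and they are 1-curved.*
2. *A moment criterion of degree $k$ is $k$-testable and $k$-curved.*
3. *If $g$ is a polynomial of degree $k$, then $F_g$ is $k$-testable and $k$-curved. If $g$ is not a polynomial, then $F_g$ is $k$-curved for every $k$, and so has infinite order.*

The proof is in Online Companion A.7. With Theorems 2 and 3, it gives the first four rows of the table in Section 1. In particular, for mean-variance with any fixed risk tolerance,

$$\mathcal R^*(d,N,T)=\tilde\Theta\big(\min\{T,\ d\sqrt{T+N}\}\big).$$

### 5.2 Conditional Value-at-Risk

In the rates above, $N$ enters through an additive term that is eventually negligible. For CVaR, it multiplies $\sqrt T$ at every horizon.

**Theorem 5.** *Let $F$ be CVaR at level $\alpha\in(0,1)$. There are $c_\alpha>0$ and an absolute constant $C$ such that, for all $d,N,T$,*

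$$\frac{c_\alpha\min\{T,\sqrt{NT}\}}{\log^2(2N)}\ \le\ \mathcal R^*(d,N,T)\ \le\ \min\Big\{2T,\ \frac{Cd^{3/2}}{\alpha}\sqrt{NT\log T}\Big\}.$$

*The lower bound uses two features and two actions. The upper bound is attained by a policy that shares no data between states.*

The proof, in Online Companion A.8, constructs laws $P_0,\dots,P_m$ that depend quadratically on their index, while their CVaR depends only on its parity. Fewer than $m/2$ losses then reveal nothing about the CVaR.

**Remark 4 (Comparison with Saux and Maillard).** Theorem 4 extends $\tilde O(d\sqrt T)$ regret, for independent states, to every Lipschitz criterion with convex level sets. No convex eliciting loss is needed. Theorem 5 shows that there is no such extension to CVaR when CVaR alone is assumed linear.

## 6. Conclusion

The order of a criterion determines when a linear model of risk begins to generalize across states. Order one permits generalization to unseen states. Finite order $k$ requires about $N^{1-1/k}$ rounds. For CVaR, pooling across states brings no polynomial gain in the worst case.

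Our results are statistical: the test estimator searches a net of size exponential in $d$. Efficient estimators and the exact rates for other criteria of infinite order are left open.

# Online Companion

## A. Omitted Proofs

### A.1 Proof of Proposition 1

Fix $\theta'$ with $\Delta=\Delta(\theta_\circ,\theta')>2\Lambda$. By (1), $\mathbb EW(\theta_\circ,\theta')\le-\Delta$. The summands of $W$ are independent, and each is bounded in absolute value by its margin. Hoeffding's inequality gives

$$\Pr[W(\theta_\circ,\theta')\ge0]\le e^{-\Delta/2}\le e^{-\Lambda}.$$

So $\theta_\circ$ qualifies with probability at least $1-|\mathcal H|e^{-\Lambda}$. Since $W$ is antisymmetric and $\Delta$ is symmetric, any two qualifying points satisfy $\Delta\le2\Lambda$. ∎

### A.2 Proof of Proposition 2

Take $(r,r')$ in the compact set $E=\{(r,r')\in[-2,2]^2:r'-r\ge\varepsilon\}$. The sets $\mathcal C_r^k$ and $\mathcal C_{r'}^k$ are disjoint, convex and compact. By Hahn–Banach separation, after shifting and scaling, there are a continuous $\psi$ with $|\psi|\le1$ and a number $\kappa'>0$ such that

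$$\mathbb E_P\psi<-\kappa'\ \text{ on }\{F=r\},\qquad \mathbb E_P\psi>\kappa'\ \text{ on }\{F=r'\}.$$

If one level set is empty, a constant $\psi$ works.

The images under $F$ of $\{P:\mathbb E_P\psi\ge-\kappa'\}$ and $\{P:\mathbb E_P\psi\le\kappa'\}$ are compact. They miss $r$ and $r'$ respectively, so for some $\delta'>0$ they miss the closed $2\delta'$-neighborhoods of these points. Hence $\psi$ serves, with margin $\kappa'$ and tolerance $\delta'$, every pair within $\delta'$ of $(r,r')$ in each coordinate.

Finitely many such neighborhoods cover $E$. Let $\kappa_0$ be the smallest of their margins, and let $\delta$ be the smallest of their tolerances and $\varepsilon$. Extend the tests antisymmetrically, and set $\psi_{r,r'}=0$ when $|r-r'|<\varepsilon$. ∎

### A.3 Proof of Proposition 3

Let $D$ be uniform, $\mathcal A_s=\{e_1,e_2\}$, and $\bar r=(r_++r_-)/2$. By the intermediate value theorem, some law $\bar P$ has risk $\bar r$. In environment $\pm$, set $\nu_{s,e_2}=\bar P$ and draw the laws $\nu_{s,e_1}$ independently from $\Pi_\pm$. Every draw is an instance with $\theta_*=(r_\pm,\bar r)$. The two environments have opposite optimal actions, and the wrong action has gap $|r_+-r_-|/2$.

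Let $Z_s$ count the visits to $s$ in the first $n-1$ rounds. The actions $A_1,\dots,A_n$ are functions of the policy's random seed, the states $S_1,\dots,S_n$, and a table holding $Z_s$ losses of each action in each state $s$. Given the states, the entries for different $s$ are independent. The total variation distance between the two laws of these data is therefore at most

$$\mathbb E\sum_s\mathrm{TV}(\Pi_+^{(Z_s)},\Pi_-^{(Z_s)})\le\tfrac12 .$$

In each round $t\le n$, the two probabilities of a wrong action sum to at least $1/2$. The regret averaged over the two environments is thus at least $n|r_+-r_-|/8$. ∎

### A.4 Proof of Proposition 4

Condition on the earlier phases, and note that $n\le2T$. With $\lambda_s=nD(s)$, the counts $Z_s\sim\mathrm{Poisson}(\lambda_s)$ and $Z'_s\sim\mathrm{Poisson}(2\lambda_s)$ are all independent.

For $u\in\mathcal H-\theta_\circ$, define $f^u_s(i)=\sum_{j\le i}\langle a_{s,j},u\rangle^2$. This function is determined by $Z_1,\dots,Z_{s-1}$, and its increments lie in $[0,16]$. Also,

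$$\|u\|_M^2\le16+\sum_sf^u_s(G_s).$$

We use four events.

**(i) The phase lasts at most $T^2$ rounds.** By Markov's inequality, this fails with probability at most $3n/T^2\le6/T$.

**(ii) Every state with $G_s>\tau$ has $G'_s\ge G_s$.** Given $Z_s+Z'_s=m$, the count $Z_s$ is $\mathrm{Binomial}(m,1/3)$. So $Z_s>Z'_s$ has conditional probability at most $e^{-m/18}$, by Hoeffding's inequality. A violation requires $m>\tau$, so the event fails with probability at most

$$e^{-\tau/18}\sum_s\Pr[Z_s+Z_s'\ge1]\le3n/T^2\le6/T.$$

**(iii) For all $u\in\mathcal H-\theta_\circ$,**

$$\sum_sf_s^u(G_s\wedge\tau)\le3\sum_sf_s^u(G'_s)+48\tau\Lambda .$$

Fix $u$, and put $U_s=f_s^u(G_s\wedge\tau)/(16\tau)$ and $U'_s=f_s^u(G'_s\wedge\tau)/(16\tau)$. Given all counts of states before $s$, these variables are independent, lie in $[0,1]$, and have means $p\le p'$. The conditional expectation of $e^{U_s/3-U'_s}$ is therefore at most

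$$\exp\big((e^{1/3}-1)p-(1-e^{-1})p'\big)\le1 .$$

Iterating over $s$ and applying Markov's inequality gives $\sum_s(U_s/3-U'_s)\le\Lambda$, except with probability $e^{-\Lambda}$. By a union bound over $u$, the event fails with probability at most $1/T$.

**(iv) $\Delta(\theta_\circ,\hat\theta)\le2\Lambda$.** Given the states in the phase, the actions in the sampling block are fixed and the groups are independent. By Proposition 1, the event fails with probability at most $1/T$.

Suppose all four events hold, and take $u=\hat\theta-\theta_\circ$. By (i), (iv) and (4),

$$\sum_sf^u_s(G'_s)\le8L^2\Lambda+16 .$$

By (ii) and (iii),

$$\|u\|_M^2\le16+4\sum_sf_s^u(G_s')+48\tau\Lambda\le80+32L^2\Lambda+48\tau\Lambda .$$

By (i), $\|\theta_\circ-\theta_*\|_M^2\le\delta^2(1+T^2)\le2$. Therefore

$$\|\hat\theta-\theta_*\|_M^2\le164+64L^2\Lambda+96\tau\Lambda\le\beta .\qquad∎$$

### A.5 Proof of Proposition 5

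Let $w_{s,j}=\|a_{s,j}\|_{M_{s,j}^{-1}}\le1$. The sequence $(w_{s,j})_j$ is nonincreasing and independent of $Z_s$. Since $M\succeq M_{s,G_s+1}$, we have $w_s\le w_{s,G_s+1}\le w_{s,1}$.

Put $V_s=\sum_{j\le G_s}w_{s,j}^2$. We have $\det M=\prod_s\prod_{j\le G_s}(1+w_{s,j}^2)$, and $x\le2\log(1+x)$ on $[0,1]$. Hence

$$\sum_sV_s\le2\log\det M\le2d\log\Big(1+\sum_sG_s\Big).$$

Jensen's inequality and (2) now give, with $\lambda_s=nD(s)$,

$$\beta\sum_s\mathbb EV_s\le\Gamma,\qquad \min\{1,\lambda_s\}^k\,\mathbb Ew_{s,1}^2\le e\,k!\,\mathbb EV_s. \tag{5}$$

**States with $\lambda_s\ge1$.** A Poisson$(\lambda)$ variable satisfies $\lambda\,\mathbb E\phi(Z+1)=\mathbb E[Z\phi(Z)]$. Apply this with $\phi(z)=w^2_{s,\lceil z/k\rceil}$ for $z\ge1$ and $\phi(0)=0$. Since $\lceil(Z_s+1)/k\rceil=G_s+1$,

$$\lambda_s\mathbb Ew_s^2\le\mathbb E[Z_s\phi(Z_s)]\le k\,\mathbb E[V_s+w_{s,1}^2]\le k(1+e\,k!)\,\mathbb EV_s .$$

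By Cauchy–Schwarz and (5), these states contribute at most $\sqrt{k(1+e\,k!)\,n\Gamma}$. When $k=1$, (5) gives the same inequality for the remaining states, and the proof is complete.

**States with $\lambda_s<1$, when $k\ge2$.** Let $y_s=\mathbb E\min\{1,\sqrt\beta\,w_{s,1}\}$. Then $y_s^k\le y_s^2\le\beta\,\mathbb Ew_{s,1}^2$. By (5), the sum of $(\lambda_sy_s)^k$ over these states is at most $e\,k!\,\Gamma$. Hölder's inequality bounds their contribution by

$$\sum\lambda_sy_s\le(e\,k!\,\Gamma)^{1/k}N^{1-1/k}.\qquad∎$$

### A.6 Proof of Theorem 3

**Priors with matching marginals.** Let $V(r)$ be the $q\times q$ matrix whose $i$th column lists the monomials of degree below $k$ evaluated at $z_i(r)$. By genericity, $V(r_0)$ is invertible. Define

$$p(r)=V(r)^{-1}V(r_0)\,\mathbf 1/q .$$

There is $\varepsilon_0\in(0,1]$ such that, for $|r-r_0|\le\varepsilon_0$, the map $p$ is Lipschitz and $p_i(r)\ge1/(2q)$. The row of the constant monomial shows that $\sum_ip_i(r)=1$.

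Each point mass of $P_z^{\otimes(k-1)}$ is a polynomial in $z$ of degree below $k$. Hence

$$Q=\sum_ip_i(r)\,P_{z_i(r)}^{\otimes(k-1)}$$

does not depend on $r$. This proves $k(F)\ge k$.

**Instances.** We combine these priors with the usual hypercube construction (Lattimore and Szepesvári 2020, Chapter 24). Let $m=d-1$ and $0<\varepsilon\le\varepsilon_0$. For $\sigma,\omega\in\{\pm1\}^m$, put

$$a_\sigma=\tfrac1{\sqrt2}\big(1,\ \sigma/\sqrt m\big),\qquad\theta_\omega=\sqrt2\big(r_0,\ \varepsilon\omega/\sqrt m\big).$$

States are uniform, and all $a_\sigma$ are available in every state. Under $\theta_\omega$, action $a_\sigma$ has risk $r=r_0+\varepsilon\langle\sigma,\omega\rangle/m$ and gap $(2\varepsilon/m)\,\#\{l:\sigma_l=\omega_l\}$.

For each state-action pair, independently draw a type $i\sim p(r)$, and give the pair the law $P_{z_i(r)}$. Every draw is a valid instance. We help the learner by revealing the type of a pair together with its $k$th loss.

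**Information.** Consider the conditional law of the observation at the $j$th play of a pair, given the history.

- If $j<k$, it does not depend on $r$.
- If $j=k$, it gives the outcome $(x_k,i)$ probability $p_i(r)\prod_{l\le k}P_{z_i(r)}(x_l)/Q(x_1,\dots,x_{k-1})$.
- If $j>k$, it is $P_{z_i(r)}$.

In the last two cases, the finitely many probabilities involved are Lipschitz in $r$ and bounded away from zero. Since $\mathrm{KL}\le\chi^2$, the conditional divergence between risk values $r$ and $r'$ is at most $C_0(r-r')^2$, where $C_0=C_0(F,k)>0$.

A round with $j\ge k$, together with the preceding $k-1$ plays of its pair, forms a set of $k$ rounds with a common state. Different rounds give different sets. The expected number of such rounds is thus at most

$$I=\min\{T,\ T^k/N^{k-1}\}.$$

By the chain rule, flipping one coordinate of $\omega$ changes the law of the history by a divergence of at most $4C_0\varepsilon^2I/m^2$.

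**Conclusion.** Take $\varepsilon=\min\{\varepsilon_0,\ m/\sqrt{8C_0I}\}$. By Pinsker's inequality, neighboring environments are within total variation distance $1/2$. For uniform $\omega$, each coordinate of each chosen action therefore satisfies $\sigma_l=\omega_l$ with probability at least $1/4$. So $\mathcal R^*(d,N,T)\ge\varepsilon T/2$.

Since $I\le T$ and $m\ge d/2$, this is at least $c\min\{T,d\sqrt T\}$. Now apply the same argument to the first $T'=\min\{T,\lfloor d^{2/k}N^{1-1/k}\rfloor\}$ rounds. For that horizon $I\le d^2$, so the regret is at least $cT'$. The larger of the two bounds gives the claim. ∎

### A.7 Proof of Theorem 4

We use two observations.

**(a)** Suppose $F(P)=\mathbb E_Ph$ for a function $h$ of $k$ losses with $|h|\le H$. Then $F$ is $k$-testable with $L=2H+4$: take $\psi=(h-(r+r')/2)/(H+2)$.

**(b)** Any arc of the graph $v=p(u)$ of a polynomial $p$ of degree at least $k$ contains $q$ generic points. Indeed, a polynomial that vanishes on the arc is divisible by $v-p(u)$, so it is zero or has degree at least $k$. The evaluations at points of the arc therefore span the dual of the polynomials of degree below $k$.

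**Part 1.** First, $\{F\le r\}$ is convex. Otherwise, some law $P$ between two of its members has $F(P)>r$. A value in $(r,F(P))$ is then attained on both sides of $P$, which contradicts the convexity of that level set. Likewise, $\{F\ge r'\}$ is convex.

If either set is empty, a constant test works. Otherwise, let $L_0$ be the Lipschitz constant. The two compact convex sets are at total variation distance at least $(r'-r)/L_0$. By the minimax theorem, there is a continuous $f$ with $|f|\le1$ and

$$\min_{F(P)\ge r'}\mathbb E_Pf-\max_{F(P)\le r}\mathbb E_Pf\ge\frac{r'-r}{L_0}.$$

Subtract from $f$ the midpoint of these two extrema, and divide by 2. This gives a test with $L=4\max\{1,L_0\}$.

The mean, an expectile and the entropic risk are each the root $r$ of an equation $\mathbb E_P\varphi(X-r)=0$. In each case, $\varphi$ has slopes bounded above and away from zero on $[-1,1]$. This gives convex level sets and the Lipschitz property. On Bernoulli laws, each criterion is smooth with positive derivative, so it is 1-curved.

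**Part 2.** A moment criterion is a combination of products of at most $k$ raw moments, so (a) applies. The case $k=1$ is a multiple of the mean.

For $k\ge2$, the raw moments $m_1,\dots,m_k$ are affine coordinates for the laws on $k+1$ fixed points. Hold $m_2,\dots,m_{k-1}$ at their values under the uniform law, and let $(u,v)=(m_1,m_k)$ vary nearby. Then $F=c_kv+p(u)$, where $p$ has leading term $c_k(-1)^{k-1}(k-1)u^k$. By (b), a level curve contains generic points. Moving their $v$-coordinates linearly in $r$ gives the maps $z_i$.

**Part 3.** If $g(u)=\sum_{j=1}^kg_ju^j$, then $F_g(P)=\sum_jg_j\,\mathbb E_P\min\{X_1,\dots,X_j\}$, so (a) applies. It remains to show that $F_g$ is $k$-curved whenever $g$ is not a polynomial of degree below $k$.

*Step 1: A generic graph.* We find points $u_1,\dots,u_q$, weights $c_j>0$, and affine functions with $1>h_1>\dots>h_n>0$ at these points, such that

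$$f=\sum_jc_j\,g\circ h_j$$

makes the points $(u_i,f(u_i))$ generic. If $g$ is a polynomial of degree at least $k$, take $f=g$ on $(0,1)$ and use (b).

Otherwise, let $u_i=i$. The points $(i,y_i)$ are generic exactly when a certain determinant, a polynomial in $y\in\mathbb R^q$, is nonzero. At $y_i=i^k$, it is a generalized Vandermonde determinant with distinct exponents and distinct positive nodes, so it is nonzero. It thus suffices to find $q$ strictly ordered affine functions whose vectors $(g(h_j(i)))_{i\le q}$ are linearly independent. Their positive combinations then fill an open set, on which the determinant cannot vanish identically.

Let $\Sigma$ be the set of points of $(0,1)$ with no neighborhood on which $g$ is a polynomial. It is nonempty, and there are two cases.

- *$\Sigma$ has an isolated point $b$.* Choose $t>0$ so that $[b-qt,b+qt]\subset(0,1)$ contains no other point of $\Sigma$. Consider the parallel functions $h(u)=y+tu$ with $y\in(b-(q+1)t,b)$. Suppose $\sum_i\gamma_ig(y+ti)=0$ for all such $y$, with some $\gamma_i\ne0$. Near $y=b-ti$, all other terms are polynomials in $y$. So $g$ is a polynomial near $b$, a contradiction. The vectors therefore span $\mathbb R^q$, and we select a basis.
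- *$\Sigma$ is infinite.* Take $q$ disjoint open subintervals of $(0,1)$ that meet $\Sigma$. We successively choose $h_j$ mapping $[1,q]$ into the $j$th interval. Let $\gamma\ne0$ be orthogonal to the vectors already chosen. Suppose $\sum_i\gamma_ig(h(i))=0$ for every admissible $h$. Then each mollification $\tilde g$ satisfies $\sum_i\gamma_i\tilde g(y+ti)=0$ for small $t$, with $y$ in a slightly smaller interval. Choose $l<q$ with $\sum_i\gamma_ii^l\ne0$. Differentiating $l$ times at $t=0$ gives $\tilde g^{(l)}=0$. In the limit, $g$ is a polynomial on the interval, a contradiction. So some $h_j$ enlarges the span.

*Step 2: A nearby level curve.* By concavity and continuity, $g$ has slopes bounded away from zero near $0$. In that region, choose a differentiability point $v_0>0$ smaller than all $h_n(u_i)$.

Let $O=\{(u,v):1>h_1(u)>\dots>h_n(u)>v>0\}$. For small $\eta>0$, define $P_{u,v}$ by its survival function. Starting from $0$, this function takes the values $h_j(u)$ on consecutive intervals of length $\eta c_j$. It then equals $v$ on an interval of length $1/2$, and vanishes afterwards. This is an affine family with a common finite support, and

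$$F_g(P_{u,v})=\eta f(u)+g(v)/2 .$$

Put $r_0=g(v_0)/2$ and $v_i(r)=g^{-1}(2r-2\eta f(u_i))$. For small $\eta$, the maps $z_i(r)=(u_i,v_i(r))$ are Lipschitz near $r_0$, take values in $O$, and have risk $r$. As $\eta\to0$,

$$\frac{v_i(r_0)-v_0}{\eta}\to-\frac{2f(u_i)}{g'(v_0)} .$$

Genericity is an open condition and is preserved by invertible affine maps. So the points $z_i(r_0)$ are generic for small $\eta$. ∎

### A.8 Proof of Theorem 5

**Lower bound.** Put

$$\bar\alpha=\min\{\alpha,1-\alpha\},\quad m=\lceil\log_2N\rceil+2,\quad\zeta=\tfrac14\min\{1,\sqrt{N/T}\},\quad h=\frac{\bar\alpha\zeta}{3m}.$$

For $j=0,\dots,m$, let $P_j$ have the following atoms.

| Loss | Probability |
|---|---|
| $0$ | $1-\alpha-h(2m-1-j)$ |
| $i/(2m)$, for $0<i<m$ | $2h$ |
| $1/2$ | $\alpha/2+h(1-j)-hj^2/(4m)$ |
| $1$ | $\alpha/2+hj^2/(4m)$ |

These masses sum to one. The three that vary with $j$ are at least $\bar\alpha/2$ at $j=0$, and they change by at most $5hm/4$. So each $P_j$ is a law with $dP_j/dP_0=1+\phi_j$, where $|\phi_j|\le\zeta$ and $\mathbb E_{P_0}\phi_j=0$. For each $x$, the value $\phi_j(x)$ is a polynomial in $j$ of degree at most 2.

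*CVaR depends only on parity.* On $[0,1/2)$, the survival function of $P_j$ takes the values $\alpha+h(2i-1-j)$ for $i=m,\dots,1$, each on an interval of length $1/(2m)$. On $[1/2,1)$, it equals $\alpha/2+hj^2/(4m)\le\alpha$. Since $\sum_{i=1}^m(j-2i+1)_+=\lfloor j^2/4\rfloor$,

$$F(P_j)=\frac12-\frac{h}{2m\alpha}\Big\lfloor\frac{j^2}4\Big\rfloor+\frac14+\frac{h}{2m\alpha}\cdot\frac{j^2}4=\frac34+\frac{h}{8m\alpha}\mathbf 1\{j\text{ odd}\}.$$

*Parity is hard to observe.* Let $\Pi_+$ and $\Pi_-$ give $P_j$ weight $2^{1-m}\binom mj$ for odd and for even $j$, respectively. They agree on all polynomials in $j$ of degree below $m$. The density of $\Pi_\pm^{(z)}$ with respect to $P_0^{\otimes z}$ is

$$\sum_{U\subset[z]}\mathbb E_{j\sim\Pi_\pm}\prod_{l\in U}\phi_j(x_l).$$

In the difference of the two densities, the terms with $2|U|<m$ cancel. The remaining terms are orthogonal in $L^2(P_0^{\otimes z})$, and the term for $U$ is bounded by $2\zeta^{|U|}$. By Cauchy–Schwarz,

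$$\mathrm{TV}(\Pi_+^{(z)},\Pi_-^{(z)})^2\le\sum_{l\ge m/2}\binom zl\zeta^{2l}.$$

For $Z\sim\mathrm{Binomial}(T-1,1/N)$, we have $\mathbb E\binom Zl\le(T/N)^l/l!$. Also $T\zeta^2/N\le1/16$. Jensen's inequality gives

$$N\,\mathbb E\,\mathrm{TV}(\Pi_+^{(Z)},\Pi_-^{(Z)})\le N\sqrt{e\,4^{-m}}\le\tfrac12 .$$

Proposition 3 with $n=T$ yields

$$\mathcal R^*(2,N,T)\ge\frac{hT}{64m\alpha}=\frac{\bar\alpha}{768\,\alpha\,m^2}\min\{T,\sqrt{NT}\}.$$

**Upper bound.** The bound $2T$ is immediate. For the other bound, treat each state separately. In its phase $\ell=0,1,\dots$, play each of the $d$ spanner actions of its active set $2^\ell$ times, and compute their empirical CVaRs.

CVaR is $\alpha^{-1}$-Lipschitz in the uniform distance between distribution functions. For $n$ samples, the empirical distribution function deviates uniformly by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart 1990). Given the states, the schedule is fixed and at most $T$ estimates are computed. So with probability at least $1-2/T$, every phase-$\ell$ estimate has error at most

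$$\varepsilon_\ell=\alpha^{-1}\sqrt{2^{-\ell}\log T}.$$

Combining these estimates with the spanner coefficients estimates every active action within $d\varepsilon_\ell$. Remove the actions whose estimate exceeds the smallest one by more than $2d\varepsilon_\ell$. The optimal actions survive, and all survivors have gap at most $4d\varepsilon_\ell$. A state visited $T_s$ times thus contributes at most

$$2\min\{d,T_s\}+\sum_{\ell:\,d2^\ell\le T_s}d\,2^{\ell+1}\cdot4d\varepsilon_\ell=O\big(\alpha^{-1}d^{3/2}\sqrt{T_s\log T}\big).$$

Finally, $\sum_s\sqrt{T_s}\le\sqrt{NT}$, and the failure event adds at most 4 to the expected regret. ∎
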